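# Second-Order Learned Bayesian Cramér–Rao Bounds from Imperfect Score Networks, and Their Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian Cramér–Rao bound (BCRB) of an unknown model can be learned by training score networks and averaging the outer products of their outputs. The error of this learned bound, analyzed by Habi, Messer and Bresler, is of first order in the score errors. We show that the same networks allow a second-order error, and that this is the best possible. Let $a$ and $b$ be the root-mean-square errors of the Fisher and prior score networks, $N$ the size of the evaluation set, and $n$ the number of i.i.d. measurements for which the bound is wanted. The minimax relative error has order $a^2+ab+b^2/n+N^{-1/2}$, against the earlier guarantee $a+b/n+N^{-1/2}$. We then remove the prior network from the measurement term. For priors on $[0,1]^d$ with a Lipschitz square root, an estimator built from pairs of nearby parameters recovers the measurement information with error $a^2+a(\log N/N)^{1/(d+2)}+N^{-1/2}$. This is optimal up to a factor $\log N$. We also obtain a Fisher score matching criterion that needs no prior score, a valid lower bound when the score errors are bounded by known quantities, and strong consistency without realizability.

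## I. Introduction

The Bayesian Cramér–Rao bound [1] limits the mean square error of every estimator of a random parameter, which makes it a standard benchmark and design criterion. Its evaluation requires the scores of the prior and of the measurement distribution. In many applications, only samples from these distributions are available.

Scope Crafts, Zhang and Zhao [2] learned the prior score for a known measurement model. Habi, Messer and Bresler [3] learned both scores, and proved finite-sample error bounds and strong consistency for the resulting learned BCRB. A recent extension treats imaging problems in a latent space [4]. All three works average outer products of learned scores, so a score error passes to the bound at first order. Likelihood scores are also learned in simulation-based inference [5], [6], where the user chooses the distribution of the parameter.

This paper asks how accurately the BCRB can be recovered from given, imperfect networks. We study two evaluation rules. The *Corrected Approach* adds the Jacobians of the networks to the outer products. The *Pairwise Approach* compares measurements taken at nearby parameter values. For a well-conditioned problem, the relative errors have the following orders.

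| Evaluation rule | Relative error |
|---|---|
| Outer products [3] | $a+b/n+N^{-1/2}$ |
| Corrected | $a^2+ab+b^2/n+N^{-1/2}$ |
| Pairwise (prior with bounded support and Lipschitz root) | $a^2+a(\log N/N)^{1/(d+2)}+b^2/n+N^{-1/2}$ |

Several ingredients are known. The correction is a matrix form of the variational formula for Fisher information [7] and of the score matching identity [8]. It is a one-step debiasing in the sense of [9], [10]. Minimax theory for black-box learners was introduced in [11], and rates of the shape $a^2+ab+N^{-1/2}$ are proved in [12] for functionals of regression functions. In our problem the error bounds constrain *derivatives* of the data density, and we use a different construction. For treatment effects, [13] showed that additional smoothness can improve on the product of two errors. Our pairwise estimator combines the pairwise differences of [14] with the path identity of [15]. Our lower bounds borrow vanishing design densities from [16] and Chebyshev moment matching from [17].

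The contributions are the following.

- We replace the first-order approximation error of [3] by an exact second-order expression (Theorem V.1), and derive a valid lower bound from it (Corollary V.2).
- We construct an estimator of the measurement information that uses no prior score and whose only first-order term vanishes as $N$ grows (Theorem V.3). It yields a prior-free form of Fisher score matching (Corollary V.4).
- Our main result, Theorem V.5, shows that no procedure improves on the first rule by more than a constant, or on the second by more than a factor $\log N$. This holds however many measurements are recorded per parameter value.

Section II gives the background and Section III describes the two rules. They are derived in Section IV and analyzed in Section V. Section VI contains examples and Section VII concludes. Proofs are in the Appendix.

## II. Notation and Background

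### A. Notations

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. For a vector $\psi$ we set $\psi^{\otimes2}=\psi\psi^T$, and $\partial\psi$ is the Jacobian with respect to $\theta\in\mathbb R^d$. The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $d$ and on the constant $B$ below.

### B. Bayesian Cramér–Rao Bound

Let $\theta$ have density $\pi$. Given $\theta$, let the random vector $X$ have density $f(x|\theta)$ with respect to a $\sigma$-finite measure, so that quantized measurements are included.

**Assumption 1 (Model).** The density $\pi$ is locally Lipschitz on $\mathbb R^d$. On $\{\pi>0\}$, the likelihood $f(x|\theta)$ is positive and continuously differentiable in $\theta$. The scores $s_F=\nabla_\theta\log f$ and $s_P=\nabla\log\pi$ are square integrable, and $\mathbb E s_P^{\otimes2}\succ0$.

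For $n$ conditionally i.i.d. measurements, the BCRB is $V=F_B^{-1}$, where
$$F_B=nF_M+F_P,\qquad F_M=\mathbb E s_F^{\otimes2},\qquad F_P=\mathbb E s_P^{\otimes2}.\tag{1}$$
The relative error of an estimate $\hat V$ is $\mathrm{RE}=\|\hat V-V\|/\|V\|$.

### C. The Learned Bound

Let $s(x,\theta)$ and $q(\theta)$ be trained networks for $s_F$ and $s_P$. Put $\delta_F=s_F-s$ and $\delta_P=s_P-q$, and suppose that
$$\mathbb E|\delta_F|^2\le a^2,\qquad \mathbb E|\delta_P|^2\le b^2.\tag{2}$$
The Measurement-Prior Approach of [3] inverts a sample average of $ns^{\otimes2}+q^{\otimes2}$. In our notation, [3, Theorem V.2] states that if $a^2\le0.16\|F_M\|$ and $b^2\le0.16\|F_P\|$, then
$$\big\|\mathbb E[ns^{\otimes2}+q^{\otimes2}]-F_B\big\|\le2.4\big(na\|F_M\|^{1/2}+b\|F_P\|^{1/2}\big).\tag{3}$$
The sample average adds a relative error of order $N^{-1/2}$.

Our finite-sample results use the next assumption.

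**Assumption 2 (Networks).** The networks are continuously differentiable in $\theta$, and $|s|,|q|,\|\partial s\|,\|\partial q\|\le B$ for some $B\ge1$.

The bound on the Jacobians is not required in [3]. It concerns only the networks: the true scores may be unbounded, and $\partial s$ need not approximate anything. The Pairwise Approach also uses the following condition.

**Assumption 3 (Prior).** The function $\sqrt\pi$ is $L$-Lipschitz on $\mathbb R^d$, for a known $L$.

This is a pointwise counterpart of the finiteness of $\operatorname{tr}F_P=4\int|\nabla\sqrt\pi|^2$. The prior may vanish anywhere.

## III. Second-Order Learned Bounds: Overview

The networks are trained by any method and then held fixed. The evaluation set
$$\mathcal D=\{\theta_i,X_{i1},\dots,X_{im}\}_{i=1}^N$$
consists of $N$ i.i.d. parameters with $m$ conditionally i.i.d. measurements each. It is independent of the training data. No relation between $m$ and $n$ is needed.

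### A. Corrected Approach

For a vector field $\psi$, define
$$G[\psi]=-\psi^{\otimes2}-\partial\psi-(\partial\psi)^T.$$
The learned bound is the inverse of
$$\hat F_C=\frac1N\sum_{i=1}^NW_i,\qquad W_i=\frac nm\sum_{j=1}^mG[s+q](X_{ij},\theta_i)-(n-1)G[q](\theta_i).\tag{4}$$

### B. Pairwise Approach

This rule uses $2N$ samples, split into halves, and one measurement per parameter. Set
$$\ell=\lceil\log N\rceil,\qquad h=\Big(\frac{\ell}{9dL^2N}\Big)^{1/(d+2)},\qquad \tau=9dL^2h^2=\frac{\ell}{Nh^d}.\tag{5}$$

**1) Weighting step.** Partition $\mathbb R^d$ into cubes $Q$ of side $h$. Let $N_Q$ count the parameters of the first half that lie in $Q$. On $Q$, put $\omega=Nh^d/N_Q$ if $N_Q\ge8\ell$, and $\omega=0$ otherwise.

**2) Transport step.** Define
$$Y(x,\theta;\bar\theta)=s(x,\bar\theta)\exp\Big(-\int_0^1s\big(x,\bar\theta+t(\theta-\bar\theta)\big)^T(\theta-\bar\theta)\,dt\Big).\tag{6}$$
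The exponential is the network's prediction of the likelihood ratio $f(x|\bar\theta)/f(x|\theta)$.

**3) Evaluation step.** Let $K_h(v)=12h^{-d-2}\mathbf 1\{|v|_\infty\le h/2\}$. For two samples $(\theta_i,X_i)$ and $(\theta_j,X_j)$ of the second half, put $\bar\theta=(\theta_i+\theta_j)/2$, $v=\theta_j-\theta_i$ and
$$H_{ij}=\omega(\bar\theta)K_h(v)\big[Y(X_j,\theta_j;\bar\theta)-Y(X_i,\theta_i;\bar\theta)\big]v^T.\tag{7}$$
Let $\hat T$ be the average of $H_{ij}$ over $i<j$, with its entries clipped to $[-B^2,B^2]$. With sums over the second half, set
$$\hat F_M=\frac1N\sum_is(X_i,\theta_i)^{\otimes2}+\hat T+\hat T^T,\qquad \hat F_{\rm pair}=n\hat F_M+\frac1N\sum_iG[q](\theta_i).\tag{8}$$
The learned bound is the inverse of $\hat F_{\rm pair}$. The matrix $\hat F_M$ does not involve $q$.

## IV. Derivation of the Two Approaches

> **Problem Statement.** Given $\mathcal D$ and networks satisfying (2), with $\pi$ and $f$ unknown, estimate $V$ with the smallest possible worst-case relative error.

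### A. Corrected Approach

**Lemma IV.1 (Matrix Score Matching).** Under Assumption 1, let $\psi(x,\theta)$ be continuously differentiable in $\theta$, with $\mathbb E|\psi|^2+\mathbb E\|\partial\psi\|<\infty$. Then
$$\mathbb EG[\psi]=F_M+F_P-\mathbb E(s_F+s_P-\psi)^{\otimes2}.\tag{9}$$
If $\psi$ depends only on $\theta$, then also $\mathbb EG[\psi]=F_P-\mathbb E(s_P-\psi)^{\otimes2}$.

The lemma is proved in Appendix A. Formula (4) applies it to the two terms of $F_B=n(F_M+F_P)-(n-1)F_P$.

### B. Pairwise Approach

Define
$$T(\theta)=\mathbb E[s\,\delta_F^T\,|\,\theta],\qquad \bar T=\mathbb ET(\theta),\qquad \Delta_F=\mathbb E\delta_F^{\otimes2},\qquad \alpha(\theta)^2=\mathbb E[|\delta_F|^2\,|\,\theta].$$
Then $\|T(\theta)\|\le B\alpha(\theta)$ and $\mathbb E\alpha^2\le a^2$. Expanding $s_F=s+\delta_F$ gives
$$F_M=\mathbb Es^{\otimes2}+\bar T+\bar T^T+\Delta_F.\tag{10}$$
So $\bar T$ is responsible for the first-order error in (3). The next lemma shows that it can be observed in pairs of samples. Write $y(\theta;\bar\theta)=\mathbb E[Y(X,\theta;\bar\theta)\,|\,\theta]$.

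**Lemma IV.2 (Transport Identity).** Let Assumptions 1 and 2 hold, and let $|v|\le\sqrt d$. Suppose that the segment $\theta_r=\bar\theta+rv$, $|r|\le1/2$, lies in $\{\pi>0\}$, and that $\alpha$ is integrable along it. Then
$$y(\theta_{1/2};\bar\theta)-y(\theta_{-1/2};\bar\theta)=\int_{-1/2}^{1/2}\big(T(\theta_r)+R_r\big)v\,dr,\qquad \|R_r\|\le C|v|\,\alpha(\theta_r).\tag{11}$$

The proof is in Appendix B. The remainder is proportional to the score error, whereas an ordinary finite difference has a discretization error even for a perfect network. Since $\int K_h(v)vv^Tdv=I$ and $\omega\approx1/\pi$, the average of (7) estimates $\bar T$.

## V. Theoretical Results

### A. Approximation Error

**Theorem V.1 (Approximation Error: Corrected Approach).** Let Assumption 1 and (2) hold. Let $s$ and $q$ be continuously differentiable in $\theta$ with integrable Jacobians. Then
$$F_B-\mathbb E\hat F_C=n\Delta_F+n\,\mathbb E[\delta_F\delta_P^T+\delta_P\delta_F^T]+\mathbb E\delta_P^{\otimes2}.\tag{12}$$
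In particular, $\|\mathbb E\hat F_C-F_B\|\le na^2+2nab+b^2$.

The theorem, proved in Appendix A, requires neither bounded networks nor small errors.

It also covers the Posterior Approach of [3]. Regard the whole measurement set as $X$, take $n=1$, and let $s+q$ be the posterior network. Put $\epsilon_B=\mathbb E|\delta_F+\delta_P|^2/\|F_B\|$. The relative approximation error is then at most $\epsilon_B$, while [3, Theorem V.1] gives $2.4\sqrt{\epsilon_B}$ for $\epsilon_B\le0.16$.

### B. Learning Error

**Corollary V.2 (Learning Error and Validity).** Let Assumptions 1 and 2 and (2) hold. For $u>0$, put
$$\varepsilon=na^2+2nab+b^2+63nB^2\sqrt{\frac{u+\log 2d}{N}}.$$
With probability at least $1-e^{-u}$, we have $\|\hat F_C-F_B\|\le\varepsilon$ and
$$(F_B+2\varepsilon I)^{-1}\preceq(\hat F_C+\varepsilon I)^{-1}\preceq V.\tag{13}$$
On the same event, if $\varepsilon<\lambda_{\min}(F_B)$, then $\hat F_C^{-1}$ has $\mathrm{RE}\le\varepsilon/(\lambda_{\min}(F_B)-\varepsilon)$.

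The conclusion of [3] asks for a learned bound that is a valid lower bound. Inequality (13) provides one when bounds $a$ and $b$ are known. Some such knowledge is necessary. For every $b$, Step 2 of Appendix D gives models whose data laws are arbitrarily close and whose prior information differs by about $b^2/2$. This is an instance of Donoho's one-sidedness phenomenon [18].

**Theorem V.3 (Learning Error: Pairwise Approach).** Let Assumptions 1–3 hold, with $\mathbb E|\delta_F|^2\le a^2\le B^2$, $N\ge2$ and $h\le1$. Put $\rho^2=\mathbb E\big[\tau/(\pi(\theta)+\tau)\big]$. Then
$$\mathbb E\big\|\hat F_M-(F_M-\Delta_F)\big\|\le C\Big(a(h+\rho)+\frac{1+\rho/h}{\sqrt N}\Big).\tag{14}$$

The proof is in Appendix C. The quantity $\rho^2$ measures the prior mass of the sparsely sampled region. If $\pi$ is supported in $[0,1]^d$, then $\rho^2\le\tau=9dL^2h^2$.

To pass to the BCRB, suppose that $F_M\succeq I/B$. Before inverting a symmetric estimate $\hat F$ of $F_B$, raise any eigenvalue below $n/B$ to $n/B$. By Weyl's inequality this at most doubles the error. The identity $\hat V-V=\hat V(F_B-\hat V^{-1})V$ then gives
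$$\mathrm{RE}\le 2B\|\hat F-F_B\|/n.\tag{15}$$
Together with (12), (14), Lemma IV.1 and $\|\Delta_F\|\le a^2$, this yields the last two rows of the table in Section I.

Theorem V.3 also bears on training. With a learned prior score, the Fisher score matching objective of [3] has mean
$$\mathbb E\big[|s|^2+2s^Tq+2\operatorname{tr}\partial s\big]=\mathbb E|s-s_F-\delta_P|^2+\text{const}.$$
Its target therefore inherits the whole error of the prior network. In contrast, $-\operatorname{tr}\hat F_M$ estimates $\mathbb E|s-s_F|^2-\operatorname{tr}F_M$.

**Corollary V.4 (Prior-Free Fisher Score Matching).** Let $s_1,\dots,s_J$ be networks satisfying the conditions of Theorem V.3, and put $a_j^2=\mathbb E|s_j-s_F|^2$. For each network, compute $-\operatorname{tr}\hat F_M$ on $M\ge8(u+\log J)$ independent blocks of $2N$ samples. Let $\hat\jmath$ minimize the median of these values. With probability at least $1-e^{-u}$,
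$$a_{\hat\jmath}^2\le3\min_ja_j^2+C\Big((h+\rho)^2+\frac{1+\rho/h}{\sqrt N}\Big).$$

### C. Optimality

We consider two classes of models and networks.

- $\mathcal P(a,b)$ consists of those satisfying Assumptions 1 and 2, the error bounds (2), and $F_M\succeq I/B$.
- $\mathcal P_L(a)$ consists of those satisfying Assumptions 1–3 and $\mathbb E|\delta_F|^2\le a^2$, with $\pi$ supported in $[0,1]^d$. No prior network is supplied.

The infima below run over all estimators that use the networks, the data set $\mathcal D$ and the parameters of the class. Put $h_N=(\log N/N)^{1/(d+2)}$.

**Theorem V.5 (Minimax Learning Error).** Fix $d\ge1$, and let $B$ and $L$ exceed constants depending only on $d$. There exist $c,C,N_0$, depending only on $d,B,L$, such that the following holds for all $N\ge N_0$, all $m,n\ge1$ and all $0\le a\le1$.

**(i)** For $N^{-1/2}\le b\le1$,
$$c\Big(a^2+ab+\frac{b^2}n+\frac1{\sqrt N}\Big)\le\inf_{\hat V}\sup_{\mathcal P(a,b)}\mathbb E\,\mathrm{RE}\le C\Big(a^2+ab+\frac{b^2}n+\frac1{\sqrt N}\Big).$$

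**(ii)** For the measurement information,
$$c\Big(a^2+\frac{a\,h_N}{\log N}+\frac1{\sqrt N}\Big)\le\inf_{\hat F}\sup_{\mathcal P_L(a)}\mathbb E\|\hat F-F_M\|\le C\Big(a^2+a\,h_N+\frac1{\sqrt N}\Big).$$

The Corrected and Pairwise Approaches attain the respective upper bounds.

The proof is in Appendix D. By part (i), score errors of order $N^{-1/4}$ suffice for a relative error of order $N^{-1/2}$. Under (3), the same accuracy requires $a$ of order $N^{-1/2}$.

In part (i), the term $ab$ is forced by priors that scatter mass over many well-separated regions. Part (ii) shows that a regular prior on a bounded set allows $b$ to be replaced by $h_N$ in this term. For $d=1$ the rate in (ii) is exactly $a^2+N^{-1/2}$, because $ah_N\le a^2+h_N^2$. For $d\ge3$ the middle term dominates when $a=N^{-\beta}$ with $1/(d+2)<\beta<d/(2d+4)$.

### D. Consistency

The strong consistency results of [3] assume that the true scores are realizable, along with Lipschitz and growth conditions. The usual sieve argument, applied to (9), removes these assumptions.

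**Corollary V.6 (Strong Consistency).** There are finite families of smooth functions, depending on $N$ and the dimensions but not on the model, with the following property. Choose $s+q$ and $q$ from these families by score matching on $\mathcal D$, and evaluate (4) on the same data. Under Assumption 1 alone, $\hat F_C^{-1}\to V$ almost surely as $N\to\infty$, for all fixed $m$ and $n$.

Corollaries V.2, V.4 and V.6 are proved in Appendix E.

## VI. Measurement Model Examples

### A. Phase Measurement with a Calibration Error

Let
$$X=\theta+g(\theta)e_1+\xi\pmod{2\pi},\tag{16}$$
where the coordinates of $\xi$ are i.i.d. with density proportional to $e^{\cos t}$ on the circle. The function $g$ is an unknown smooth calibration error. Suppose that on $\{\pi>0\}$ its gradient has the form $g'e_1$, with $|g'|\le1/2$. With $\iota=\mathbb E\sin^2\xi_1>0$, we have
$$s_F=\big((1+g')\sin\xi_1,\sin\xi_2,\dots,\sin\xi_d\big),\qquad F_M=\iota\operatorname{diag}\big(\mathbb E(1+g')^2,1,\dots,1\big).\tag{17}$$
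The nominal network $s^\circ(x,\theta)=(\sin(x_l-\theta_l))_{l\le d}$ satisfies
$$|s^\circ-s_F|\le|g|+|g'|.\tag{18}$$

This example shows that the first-order error in (3) does occur. Take $g=0$, $q=s_P$ and $s=(1+t)s^\circ$. In expectation, outer products return $(1+t)^2F_M$ for the measurement term, while the Corrected Approach returns $(1-t^2)F_M$. A 10% score error thus costs 21% in the first case and 1% in the second.

### B. Beta and Gaussian Priors

The priors used in [3] satisfy Assumption 3. For a Beta prior with both shape parameters at least 3, $\rho=O(h)$. For a Gaussian prior, use
$$\rho^2\le\tau\operatorname{vol}\{|\theta|\le R\}+\mathbb P(|\theta|>R)$$
with $R$ of order $\sqrt{\log N}$. This gives $\rho=O(h(\log N)^{d/4})$, so the unbounded support costs only a logarithmic factor in (14).

## VII. Conclusions

The first-order error of the learned BCRB comes from the evaluation rule and can be removed without retraining. We determined the minimax relative error up to constants. We also showed that, for regular priors, the measurement information can be estimated near-optimally with no prior score.

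The finite-sample results require held-out data and networks with bounded Jacobians. The factor $\log N$ between the bounds in Theorem V.5(ii) remains open, as does adaptation to an unknown $L$.

## Appendix

### A. Proofs of Lemma IV.1 and Theorem V.1

Let $\eta$ be a smooth function equal to 0 on $[0,1]$ and to 1 on $[2,\infty)$. Let $\chi$ be a smooth compactly supported function equal to 1 near the origin. For fixed $x$, the map
$$\theta\mapsto\psi(x,\theta)\,\pi(\theta)f(x|\theta)\,\eta(\pi(\theta)/\epsilon)\,\chi(\theta/R)$$
is Lipschitz with compact support in $\{\pi>0\}$. Its Jacobian therefore integrates to zero.

Integrate this identity over $x$. The terms in which a cutoff is differentiated are bounded by $C\,\mathbb E[|\psi||s_P|\mathbf 1\{\pi\le2\epsilon\}]$ and $C\,\mathbb E|\psi|/R$. Letting $\epsilon\to0$ and $R\to\infty$, dominated convergence gives
$$\mathbb E\,\partial\psi=-\mathbb E[\psi(s_F+s_P)^T].$$

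If $\psi$ depends only on $\theta$, the same argument without $f$ gives $\mathbb E\,\partial\psi=-\mathbb E[\psi s_P^T]$. Comparing the two identities for all smooth compactly supported $\psi(\theta)$ shows that $\mathbb E[s_F|\theta]=0$. Hence $\mathbb E(s_F+s_P)^{\otimes2}=F_M+F_P$. Completing the square proves both parts of the lemma.

Applying the lemma to (4),
$$\mathbb E\hat F_C=F_B-n\,\mathbb E(\delta_F+\delta_P)^{\otimes2}+(n-1)\,\mathbb E\delta_P^{\otimes2}.$$
This is (12). The norm bound follows from the Cauchy–Schwarz inequality. ∎

### B. Proof of Lemma IV.2

Put $S_r=\int_0^rs(x,\theta_t)^Tv\,dt$, so that $Y(x,\theta_r;\bar\theta)=s(x,\bar\theta)e^{-S_r}$. By Assumption 2,
$$|Y(x,\theta_r;\bar\theta)|\le C,\qquad |Y(x,\theta_r;\bar\theta)-s(x,\theta_r)|\le C|v|.\tag{19}$$
Moreover,
$$\frac{d}{dr}\big[e^{-S_r}f(x|\theta_r)\big]=e^{-S_r}f(x|\theta_r)\,\delta_F(x,\theta_r)^Tv.$$
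Multiply by $s(x,\bar\theta)$ and integrate over $r$ and $x$. Fubini's theorem applies because $\int\alpha(\theta_r)dr<\infty$. We obtain (11) with
$$R_r=\mathbb E\big[(Y(X,\theta_r;\bar\theta)-s(X,\theta_r))\,\delta_F^T\,\big|\,\theta_r\big].$$
The bound on $R_r$ follows from (19). ∎

### C. Proof of Theorem V.3

Throughout, $|v|_\infty\le h/2$ and $|r|\le1/2$. We write $\theta_r=\bar\theta+rv$, $\pi_\pm=\pi(\theta_{\pm1/2})$ and $\gamma=\tau/(\pi+\tau)$, so that $\int\gamma\pi=\rho^2$. The kernel satisfies
$$\int K_hv\,dv=0,\quad \int K_hvv^Tdv=I,\quad \int K_h|v|\,dv\le \frac Ch,\quad \int K_h^2|v|^2dv\le \frac{C}{h^{d+2}}.$$

**Step 1: The weights.** Let $\pi_Q$ be the average of $\pi$ over $Q$, and let $\lambda_Q=Nh^d\pi_Q=\mathbb EN_Q$. Call $Q$ *rich* if $\pi_Q\ge\tau$, that is, if $\lambda_Q\ge\ell$. Otherwise call it *poor*. Let $\omega^\circ$ equal $\omega$ on rich cubes and 0 on poor cubes. Since $\sum_Q\lambda_Q=N$,
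$$\mathbb P(\omega\ne\omega^\circ)\le\sum_{Q\text{ poor}}\frac{\lambda_Q^{8\ell}}{(8\ell)!}\le N(e/8)^{8\ell}\le N^{-7}.\tag{20}$$

On a rich cube, $\omega^\circ\pi_Q=(\lambda_Q/N_Q)\mathbf 1\{N_Q\ge8\ell\}$. We have $\mathbb P(N_Q<8\ell)\le16\ell/\lambda_Q$. This is trivial when $\lambda_Q\le16\ell$, and otherwise follows from Chebyshev's inequality. Split the remaining event at $N_Q=\lambda_Q/2$, using the variance of $N_Q$ above this level and the Chernoff bound below it. This gives
$$\mathbb E(\omega^\circ\pi_Q-1)^2\le\frac{16\ell}{\lambda_Q}+\frac4{\lambda_Q}+\lambda_Q^2e^{-\lambda_Q/8}\le C\frac{\tau}{\pi_Q}.\tag{21}$$

Let $\bar\theta\in Q$. The density takes the value $\pi_Q$ somewhere in the closure of $Q$, so Assumption 3 gives
$$\big|\sqrt{\pi(\theta_r)}-\sqrt{\pi_Q}\big|\le\tfrac54\sqrt d\,Lh\le\tfrac12\sqrt\tau.$$
If $Q$ is poor, it follows that $\gamma(\theta_r)\ge4/13$. If $Q$ is rich, it follows that
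$$\frac14\le\frac{\pi(\theta_r)}{\pi_Q}\le\frac94,\qquad \Big|\frac{\pi(\theta_r)}{\pi_Q}-1\Big|^2\le C\frac\tau{\pi_Q}\le C\gamma(\theta_r).\tag{22}$$

Put $\Xi=\omega^\circ(\bar\theta)\pi_-\pi_+-\pi(\theta_r)$. On a poor cube, $\Xi=-\pi(\theta_r)$. On a rich cube,
$$\Xi=(\omega^\circ\pi_Q-1)\frac{\pi_-\pi_+}{\pi_Q}+\Big(\frac{\pi_-\pi_+}{\pi_Q}-\pi(\theta_r)\Big).$$
In both cases, the preceding bounds give
$$\mathbb E\,\Xi^2\le C\pi(\theta_r)^2\gamma(\theta_r).\tag{23}$$

Let $U$ be the unclipped average of (7), with $\omega^\circ$ in place of $\omega$. Given $\omega^\circ$, it is a U-statistic with a symmetric kernel, which we denote by $H$.

**Step 2: Conditional bias.** By (22), every segment whose midpoint is in a rich cube lies in $\{\pi\ge\tau/4\}$. The function $\alpha$ is integrable on this set, so Lemma IV.2 applies to almost every such segment. The change of variables $(\theta_i,\theta_j)\mapsto(\bar\theta,v)$ has unit Jacobian, and therefore
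$$\mathbb E[U|\omega^\circ]=\iiint\big(\pi(\theta_r)+\Xi\big)\big(T(\theta_r)+R_r\big)vv^TK_h(v)\,d\bar\theta\,dv\,dr,$$
where we set $R_r=0$ on poor cubes.

For fixed $v$ and $r$, substitute $\theta=\theta_r$ for $\bar\theta$. The product $\pi T$ contributes exactly $\bar T$. The other terms are bounded using (11), (23) and $\|T\|\le B\alpha$. The Cauchy–Schwarz inequality then yields
$$\mathbb E\big\|\mathbb E[U|\omega^\circ]-\bar T\big\|\le C\int\pi\alpha\,(\sqrt\gamma+h)\,d\theta\le Ca(\rho+h).\tag{24}$$

**Step 3: Conditional variance.** Let $H^{(1)}(x,\theta)$ be the mean of $H$ over its second sample. The variance formula for U-statistics of order two gives
$$\mathbb E\big\|U-\mathbb E[U|\omega^\circ]\big\|_F^2\le\frac4N\,\mathbb E\|H^{(1)}\|_F^2+\frac4{N^2}\,\mathbb E\|H\|_F^2.\tag{25}$$

On rich cubes $\pi/(\pi+\tau)\ge1/5$, so their total volume is at most $5\rho^2/\tau$. There, $\mathbb E(\omega^\circ)^2\pi_-\pi_+\le C$ by (21) and (22). Using (19) and (5),
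$$\mathbb E\|H\|_F^2\le\frac{C\rho^2}{\tau h^{d+2}}\le\frac{CN\rho^2}{h^2}.\tag{26}$$

To bound $H^{(1)}$, fix $\theta$ with $\pi(\theta)>0$. Put $\bar\theta=\theta+v/2$ and $p=\omega^\circ(\bar\theta)\pi(\theta+v)$. Inequality (23) with $r=-1/2$ gives $\mathbb E(p-1)^2\le C\gamma(\theta)$, and hence $\mathbb Ep^2\le C$. We have
$$H^{(1)}(x,\theta)=\int p\,K_h(v)\big[y(\theta+v;\bar\theta)-Y(x,\theta;\bar\theta)\big]v^Tdv.$$
Add and subtract $y(\theta;\bar\theta)$ inside the bracket. Where $p\ne0$, (11) and (19) show that the bracket differs from $\mathbb E[s|\theta]-s(x,\theta)$ by at most $C|v|\int(1+\alpha(\theta_r))dr$. This leading term is bounded and does not depend on $v$. Since $\int K_hv\,dv=0$,
$$\|H^{(1)}\|_F\le C\int|p-1|K_h|v|\,dv+C\iint p\,(1+\alpha(\theta_r))K_h|v|^2\,dr\,dv.$$

Square this inequality, apply Jensen's inequality to each term, take expectations, and integrate against $\pi(\theta)$. The first term contributes at most $C\rho^2/h^2$. In the second, $p$ vanishes unless $\bar\theta$ lies in a rich cube, and then $\pi(\theta)\le9\pi(\theta_r)$. That term therefore contributes at most $C\int(1+\alpha^2)\pi\le C$. With (25) and (26), we obtain
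$$\mathbb E\big\|U-\mathbb E[U|\omega^\circ]\big\|_F\le C\frac{1+\rho/h}{\sqrt N}.\tag{27}$$

**Step 4: Conclusion.** The entries of $\bar T$ lie in $[-B^2,B^2]$, so clipping does not increase the Frobenius error. By (20), the event $\{\omega\ne\omega^\circ\}$ adds at most $CN^{-7}$ to the expected error of $\hat T$. The average of $s^{\otimes2}$ has expected error at most $B^2/\sqrt N$. Combining these facts with (10), (24) and (27) proves (14). ∎

### D. Proof of Theorem V.5

For the upper bound in (i), combine Theorem V.1 and (15) with $\mathbb E\|\hat F_C-\mathbb E\hat F_C\|\le Cn/\sqrt N$. The latter holds because the $W_i$ are i.i.d. with norm at most $Cn$. For (ii), apply Theorem V.3 with halves of size $\lfloor N/2\rfloor$, and use $\rho\le3\sqrt d\,Lh$ and $\|\Delta_F\|\le a^2$.

For the lower bounds, it suffices to obtain each term separately.

**Step 0: Reduction to testing.** Put $\Psi=[F_B]_{11}/n$ in case (i) and $\Psi=[F_M]_{11}$ in case (ii). If one estimate has loss at most $r$ for two members of the class, their values of $\Psi$ differ by at most $Cr$. This is immediate in case (ii). In case (i) it follows from $\|F_B\|\le Cn$, $\|V\|\le B/n$ and $F_B-F_B'=F_B(V'-V)F_B'$.

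Suppose that two distributions over models, with the same networks, have the following properties for some $t$ and $r$.

- The two mixture laws of $\mathcal D$ are within $1/2$ in total variation.
- Under the first distribution, with probability at least $7/8$, the model belongs to the class and $\Psi\ge t+r$. Under the second, the same holds with $\Psi\le t-r$.

Consider the test that chooses the first distribution when the estimate has loss below $cr$ for some member with $\Psi\ge t+r$. Its two error probabilities sum to at least $1/2$. For small $c$, the two probabilities of a loss of at least $cr$ then sum to at least $1/4$. So the minimax risk is at least $cr/8$.

All our models have the form (16), so $F_M\succeq(\iota/4)I$. The network is $s^\circ$ except in Step 3. In case (i), the base prior is $\pi_0\propto\prod_l\operatorname{sech}\theta_l$, and $q=-(\tanh\theta_l)_{l\le d}$ is its score. In case (ii), $\pi_0$ is the square of a fixed smooth function with compact support in $(0,\frac12)\times(0,1)^{d-1}$.

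**Step 1: The term $a^2$.** Under $\pi_0$, compare $g=0$ with $g=\frac a2\,t\sin(\theta_1/t)$, where $0<t\le1$. Both models are in the class by (18). As $t\to0$, the data laws converge in total variation by Scheffé's lemma. By the Riemann–Lebesgue lemma, $\mathbb E(1+g')^2\to1+a^2/8$. So the gap in $\Psi$ tends to $\iota a^2/8$.

**Step 2: The term $b^2/n$ in case (i).** Take $g=0$, and compare $\pi_0$ with $\pi_t\propto\pi_0\exp(bt\sin(\theta_1/t))$. The score of $\pi_t$ is $q+b\cos(\theta_1/t)e_1$, so (2) holds. As $t\to0$, the data laws converge in total variation, and the gap in $[F_P]_{11}$ tends to $b^2/2$.

**Step 3: The term $N^{-1/2}$.** Let $\nu(\theta)=(1+\frac12\cos\theta_1)^2$. Compare $\pi_0$ with $\pi_t\propto\pi_0e^{t\nu}$, where $t=cN^{-1/2}$. Use a common likelihood, with either $g=0$ or $g=\frac12\sin\theta_1$, and let $s$ be its true Fisher score.

In case (i), the prior score error is at most $3t/2\le b$. In case (ii), $\sqrt{\pi_t}$ has a Lipschitz constant depending only on $d$. For every $m$, the Kullback–Leibler divergence between the data laws is at most $CNt^2$. By Pinsker's inequality, their total variation distance is at most $1/2$ for small $c$.

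By (17), the changes in $\Psi$ under the two likelihoods differ by
$$\iota(\mathbb E_{\pi_t}\nu-\mathbb E_{\pi_0}\nu)=\iota\int_0^t\operatorname{Var}_{\pi_r}(\nu)\,dr\ge ct.$$
So for one of the two likelihoods the gap in $\Psi$ is at least $ct/2$.

**Step 4: A slope that one sample cannot reveal.** Let $\chi$ and $\zeta$ be smooth functions with compact support in $(-\frac12,\frac12)^d$. Take $\chi$ even with $\int\chi^2=1$, and $\zeta=1$ on the support of $\chi$. For $z\in[-1,1]$, define
$$\varphi_z(t)=\chi(t)^2(1-zt_1),\qquad \Phi_z(t)=z+\tfrac12t_1(1-z^2).$$
Each $\varphi_z$ is a probability density.

Draw $z$ uniformly from $[-1,1]$, and then draw $t$ from $\varphi_z$. Given $t$, the variable $z$ has density $(1-zt_1)/2$ and distribution function $(1+\Phi_z(t))/2$. Therefore
$$\Phi_z(t)\text{ is uniform on }[-1,1]\text{ and independent of }t.\tag{28}$$
Thus $(t,\Phi_z(t))$ and $(t,-\Phi_z(t))$ have the same law, although $\Phi_z$ is always nondecreasing in $t_1$.

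Let $\pi_*$ be a compactly supported density. Take $J$ disjoint cubes of side $h\le1$, with centers $c_j$, outside its support. Let $(\lambda_j,\sigma_j)$ be i.i.d. copies of a pair $(\lambda,\sigma)$ such that
$$\lambda>0,\qquad \sigma\in\{-1,1\},\qquad \mathbb E[\sigma\lambda]\ge\mathbb E\lambda/5.$$
Independently, let $z_j$ be i.i.d. uniform on $[-1,1]$. Put $w_j=\lambda_j/(2N)$, $w=\sum_jw_j$ and $\bar w=\mathbb Ew$. Let $w_{\max}$ be the largest possible value of $w_j$. The choices in Steps 5 and 6 will ensure $w\le1$.

With $A=\frac1{10}\min\{1,a/\sqrt{\bar w}\}$, the two distributions over models are given by the two signs in
$$\pi=\frac1{1+w}\Big[\pi_*+\sum_j\frac{w_j}{h^{d}}\varphi_{z_j}\Big(\frac{\theta-c_j}h\Big)\Big],\qquad g=\pm Ah\sum_j\sigma_j(\zeta\Phi_{z_j})\Big(\frac{\theta-c_j}h\Big).$$

*Separation.* On the part of cube $j$ where $\pi>0$, we have $|g|\le A$ and $\nabla g=\pm\frac12A\sigma_j(1-z_j^2)e_1$. Put $S=\sum_jw_j\sigma_j(1-z_j^2)$. Then $\mathbb ES\ge2\bar w/15$, and both $S$ and $w$ have variance at most $w_{\max}\bar w$. Hence
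$$\mathbb P\big(w\le2\bar w,\ S\ge\bar w/10\big)\ge1-Cw_{\max}/\bar w.\tag{29}$$
On this event, (18) gives $\mathbb E|\delta_F|^2\le\frac92A^2\bar w\le a^2$. Also,
$$\mathbb E(1+g')^2-1=\frac1{1+w}\Big[\pm AS+\frac{A^2}4\sum_jw_j(1-z_j^2)^2\Big].$$
The second term in the bracket is at most $A\bar w/20$. So $[F_M]_{11}-\iota$ has the sign of the hypothesis, and its absolute value is at least
$$\iota A\bar w/40=c\min\{\bar w,a\sqrt{\bar w}\}.\tag{30}$$

*Total variation.* First replace the data by a Poisson process of parameters with intensity $2N(1+w)\pi$, each point carrying $m$ measurements. Under either mixture, the restrictions of this process to the cubes and to the support of $\pi_*$ are independent. The last restriction has the same law under both signs.

Cube $j$ contains $k$ points with probability $p_k(\lambda_j)$, where $p_k(\lambda)=e^{-\lambda}\lambda^k/k!$. Given $k$, $\lambda_j$ and $\sigma_j$, these points and their measurements have a law $Q_k^{\pm\sigma_j}$ that does not depend on $\lambda_j$. Trivially $Q_0^+=Q_0^-$. The measurements at a point depend on $g$ only through its value at that point, so (28) gives $Q_1^+=Q_1^-$ for every $m$. The two laws on one cube therefore differ by
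$$\sum_{k\ge2}\mathbb E[\sigma p_k(\lambda)]\,(Q_k^+-Q_k^-).$$

The process has fewer than $N$ points with probability at most $2/N$. Otherwise, $N$ of its points chosen at random have the law of $\mathcal D$. The two mixture laws of $\mathcal D$ consequently satisfy
$$\mathrm{TV}\le J\sum_{k\ge2}\big|\mathbb E[\sigma p_k(\lambda)]\big|+\frac4N.\tag{31}$$

Finally, $a^2+\min\{\bar w,a\sqrt{\bar w}\}\ge a\sqrt{\bar w}$. So whenever Step 0 applies to this construction, Step 1 and (30) together give a lower bound $ca\sqrt{\bar w}$.

**Step 5: The term $ab$ in case (i).** Assume $a>0$. Let $\pi_*\propto\pi_0(\theta)\chi_1(\theta/R)^2$, where $\chi_1$ is a smooth compactly supported function equal to 1 near the origin. Its mean squared score error relative to $q$ is $O(R^{-2})$, which is at most $b^2/2$ for large $R$.

Take $h=1$, $\sigma=1$ and $\lambda=2N\bar w/J$, where $\bar w=c_0b^2$. Then $w=\bar w$. Each cube contributes at most $Cw_j$ to $\mathbb E|\delta_P|^2$. So $\mathbb E|\delta_P|^2\le b^2$ for small $c_0$.

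Let $J\to\infty$ with the other quantities fixed. The probability in (29) tends to 1. The first term in (31) is at most $J\lambda^2/2$, which tends to 0. By the law of large numbers for the $z_j$, the entry $[F_P]_{11}$ converges in probability to a constant that is the same under both signs. Thus (30) separates $\Psi$, and Step 0 applies. The resulting lower bound is $cab$, which completes case (i).

**Step 6: The term $ah_N/\log N$ in case (ii).** Let $D=\lceil2\log N\rceil$. Let $x_0,\dots,x_D$ be the extreme points of the Chebyshev polynomial of degree $D$, mapped affinely onto $[D^{-2},1]$. Let $\beta_i$ be the value at 0 of the $i$th Lagrange basis polynomial for these nodes. Then
$$\sum_i\beta_i=1,\qquad \sum_i\beta_ix_i^r=0\quad(1\le r\le D).$$
The $\beta_i$ alternate in sign, as do the values $\pm1$ of the mapped Chebyshev polynomial at the nodes. So $\sum_i|\beta_i|$ is the absolute value of that polynomial at 0:
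$$\sum_i|\beta_i|=\cosh\Big(D\log\frac{D+1}{D-1}\Big)\le\cosh(\log9)<5.$$

Let $(\lambda,\sigma)$ equal $(Dx_i/16,\operatorname{sign}\beta_i)$ with probability proportional to $|\beta_i|/x_i$. Then
$$\frac1{16D}\le\lambda\le\frac D{16},\qquad \mathbb E[\sigma\lambda]\ge\frac{\mathbb E\lambda}5,\qquad \mathbb E[\sigma\lambda^r]=0\quad(2\le r\le D+1).$$
Expanding the exponential in $p_k$ gives
$$\sum_{k\ge2}\big|\mathbb E[\sigma p_k(\lambda)]\big|\le\sum_{r\ge D+2}\frac{(D/8)^r}{r!}\le\sum_{r\ge D+2}(e/8)^r\le e^{-D}\le N^{-2}.$$

Take $\pi_*=\pi_0$ and $h=h_N$. Place $J$ cubes in $(\frac12,1)\times(0,1)^{d-1}$, with $ch^{-d}\le J\le h^{-d}\le N$. By (31), $\mathrm{TV}\le5/N$.

On each cube, $\sqrt\pi$ has Lipschitz constant at most a multiple of $\sqrt{w_{\max}}\,h^{-d/2-1}$. Since $Nh^{d+2}=\log N$, this is bounded by a constant depending only on $d$. The components of $\pi$ have disjoint supports, so Assumption 3 holds for large $L$.

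For large $N$ we also have
$$w\le Ch^2\le1,\qquad \bar w\ge\frac{J}{32ND}\ge\frac{c\,h_N^2}{(\log N)^2},\qquad \frac{w_{\max}}{\bar w}\le\frac{D^2}J\to0.$$
Step 0 therefore applies and gives the lower bound $ca\,h_N/\log N$. This completes case (ii). ∎

### E. Proofs of the Corollaries

**Corollary V.2.** We use the matrix Hoeffding inequality [19, Theorem 1.3]. For independent centered symmetric $d\times d$ matrices $Z_1,\dots,Z_N$ with $\|Z_i\|\le R$, it gives
$$\mathbb P\Big(\Big\|\sum_iZ_i\Big\|\ge t\Big)\le2d\,e^{-t^2/(8NR^2)}.$$
Assumption 2 implies $\|G[s+q]\|\le8B^2$ and $\|G[q]\|\le3B^2$. We may thus take $Z_i=W_i-\mathbb EW_i$ and $R=22nB^2$. With Theorem V.1, this shows that $\|\hat F_C-F_B\|\le\varepsilon$ with probability at least $1-e^{-u}$.

On that event, $F_B\preceq\hat F_C+\varepsilon I\preceq F_B+2\varepsilon I$, and inversion gives (13). The last claim follows from $\hat F_C^{-1}-V=\hat F_C^{-1}(F_B-\hat F_C)V$. ∎

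**Corollary V.4.** Put $r=(h+\rho)^2+(1+\rho/h)/\sqrt N$. By (14), Markov's inequality and Young's inequality, the value computed for $s_j$ on one block is within $a_j^2/2+Cr$ of $a_j^2-\operatorname{tr}F_M$ with probability at least $3/4$. By Hoeffding's inequality, the median has the same accuracy except with probability $e^{-M/8}$. A union bound shows that, with probability at least $1-e^{-u}$,
$$\tfrac12a_{\hat\jmath}^2-Cr\le\tfrac32a_j^2+Cr\quad\text{for all }j.$$
This is the claim. ∎

**Corollary V.6.** Choose smooth compactly supported fields $\psi_1=0,\psi_2,\dots$ of $(x,\theta)$ that are uniformly dense among the continuous compactly supported fields. They are dense in $L^2$ under every joint distribution. At sample size $N$, use those $\psi_j$ with $j\le N$ and $\sup\|G[\psi_j]\|\le N^{1/4}$. Every fixed $\psi_j$ is eventually included.

By Hoeffding's inequality, the probability that some entry of some sample average of $G[\psi_j]$ deviates from its mean by more than $N^{-1/8}$ is at most $2d^2N\exp(-N^{1/4}/2)$. This is summable in $N$. By the Borel–Cantelli lemma, the largest deviation tends to zero almost surely.

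Score matching selects the field $\hat\psi$ that maximizes the trace of the sample average. By (9) and density, the mean squared distance from $\hat\psi$ to $s_F+s_P$ tends to zero almost surely. Applying (9) again, the sample average of $G[\hat\psi]$ converges to $F_M+F_P$.

The same construction with fields of $\theta$ alone gives a field $\hat q$ for which the sample average of $G[\hat q]$ converges to $F_P$. Taking $s+q=\hat\psi$ and $q=\hat q$ in (4), we obtain $\hat F_C\to F_B\succ0$ almost surely. Inversion completes the proof. ∎
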